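# A Short Proof of Strong Convergence for Equilibrium Problems and Fixed Points of a Nonspreading Mapping in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Plubtieng and Chornphrom (2010) on a Halpern-type iteration for a monotone equilibrium problem and a nonspreading mapping with a common solution in a Hilbert space. The hypotheses are theirs, except that three summability conditions are not needed. The proof consists of one inequality and one weak-limit argument. It needs no preliminary bound on the iterates, no case distinction, and no lemma on real sequences.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A bifunction $F:C\times C\to\mathbb R$ defines an *equilibrium problem* [1], whose solution set is
$$EP(F)=\{x\in C: F(x,v)\ge 0\ \text{ for all } v\in C\}.$$
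Following Kohsaka and Takahashi [2], we call $S:C\to C$ *nonspreading* if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2\qquad\forall x,y\in C. \tag{1.1}$$
We write $F(S)$ for its fixed point set and put $\Omega=F(S)\cap EP(F)$. The aim is to approximate the point of $\Omega$ nearest to a given $u\in C$.

Halpern [3] proposed in 1967 to approximate a fixed point of a nonexpansive mapping by averaging with $u$ at every step; see also Wittmann [4]. Combettes and Hirstoaga [5] studied iterations based on the resolvents of $F$, and S. Takahashi and W. Takahashi [6, 7] treated the two problems together for nonexpansive $S$. Iemoto and Takahashi [8] obtained approximation theorems for nonspreading mappings. In 2010, Plubtieng and Chornphrom [9, Theorem 3.1] stated that the scheme (3.1) below, which has the form used in [7], converges strongly when $S$ is nonspreading. Closely related theorems are due to Nilsrakoo [10] for relatively nonexpansive mappings in Banach spaces, and to Chuang, Lin, and Takahashi [11] for quasi-nonexpansive mappings. Zhang and Wang [12] removed a control condition from [7].

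For mappings that need not be nonexpansive, the established method is as follows. One shows that the solution set is closed and convex, and characterizes the projection $z$ of $u$ by a variational inequality. One bounds the iterates by induction. One then distinguishes two cases according to the behavior of $\|x_n-z\|$, estimates an upper limit of inner products in each, and concludes by the lemmas of Xu [13] and Maingé [14]. Aoyama, Kimura, and Kohsaka [15] give a general form of this argument. It can be shortened by quoting such a general theorem, as in Aoyama [16], or a lemma on real sequences that contains the case distinction, such as those of Saejung and Yotkaew [17] and He and Yang [18]. A recent finite-dimensional treatment [19] also uses a lemma of this kind.

In this paper, we prove the theorem of [9] directly. The idea is to keep the term $-\alpha_n(1-\alpha_n)\|u-u_n\|^2$ that arises when the iterate $u_n$ is averaged with $u$. If the desired recursion for $\|x_n-z\|^2$ failed infinitely often, this term would confine the corresponding $u_n$ to a ball about $u$ that misses $\Omega$, while the other terms would force their weak cluster points into $\Omega$. Our contribution is this proof; we claim no novelty for the statement.

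## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2 \tag{2.1}$$
and the following textbook facts. Bounded sequences in $H$ have weakly convergent subsequences, and weakly convergent sequences are bounded. Closed convex sets are weakly closed, so lower semicontinuous convex functions on $C$ are weakly lower semicontinuous.

The conditions on $F$ are the usual ones. For all $x,y,v\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tv+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Given $x_n\in C$ and $r_n>0$, the iteration uses a point $u_n\in C$ such that
$$F(u_n,v)+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0\qquad\forall v\in C. \tag{2.2}$$
Under (A1)–(A4) there is exactly one such point [1, 5]. This fact only shows that the iteration can be carried out; the convergence proof uses nothing about $u_n$ beyond (2.2).

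Our only lemma joins two standard arguments: the demiclosedness principle for nonspreading mappings [8], and Minty's argument for bifunctions as in [1, 6]. We prove it in full.

**Lemma 2.1.** *Let $F$ satisfy (A1)–(A4), let $S:C\to C$ be nonspreading, and let $x_n,u_n,y_n\in C$. Suppose that (2.2) holds with $\liminf r_n>0$. If $u_n\rightharpoonup w$ and*
$$x_n-u_n\to0,\qquad y_n-u_n\to0,\qquad x_n-Sy_n\to0, \tag{2.3}$$
*then $w\in\Omega$.*

*Proof.* We have $w\in C$, $y_n\rightharpoonup w$, and $Sy_n-y_n\to0$. By (1.1),
$$2\|Sy_n-Sw\|^2\le\|Sy_n-w\|^2+\|y_n-Sw\|^2 .$$
Since $\{y_n\}$ is bounded, replacing $Sy_n$ by $y_n$ changes each side by $o(1)$. Hence
$$o(1)\ge\|y_n-Sw\|^2-\|y_n-w\|^2=\|w-Sw\|^2+2\langle y_n-w,w-Sw\rangle .$$
Letting $n\to\infty$ gives $Sw=w$.

For every $v\in C$, (A4), (A2), and (2.2) give
$$F(v,w)\le\liminf_{n\to\infty}F(v,u_n)\le\lim_{n\to\infty}\frac1{r_n}\langle v-u_n,u_n-x_n\rangle=0 .$$
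Apply this to $v_t=tv+(1-t)w$, where $0<t<1$. By (A1) and (A4),
$$0=F(v_t,v_t)\le tF(v_t,v)+(1-t)F(v_t,w)\le tF(v_t,v).$$
Thus $F(v_t,v)\ge0$, and (A3) yields $F(w,v)\ge0$. $\square$

## 3. Main Result

The following is [9, Theorem 3.1] without its assumptions that $\sum|\alpha_n-\alpha_{n-1}|$, $\sum|\beta_n-\beta_{n-1}|$, and $\sum|r_{n+1}-r_n|$ are finite.

**Theorem 3.1.** *Let $F:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $S:C\to C$ be nonspreading, and suppose that $\Omega=F(S)\cap EP(F)\neq\emptyset$. Let $u\in C$, and let $\{x_n\},\{u_n\}\subset C$ satisfy*
$$\begin{aligned}
&F(u_n,v)+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0\qquad\forall v\in C,\\
&x_{n+1}=\beta_nx_n+(1-\beta_n)S[\alpha_nu+(1-\alpha_n)u_n]
\end{aligned}\tag{3.1}$$
*for all $n\ge1$, where $\alpha_n\in[0,1]$, $r_n>0$, and*
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad 0<a\le\beta_n\le b<1,\qquad\liminf_{n\to\infty}r_n>0 .$$
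*Then $\Omega$ has a unique point $P_\Omega u$ nearest to $u$, and $\{x_n\}$ converges strongly to $P_\Omega u$.*

*Proof.* Put $d=\inf_{p\in\Omega}\|u-p\|$. This infimum is attained: a minimizing sequence $\{p_n\}$ may be taken weakly convergent, and its limit lies in $\Omega$ by Lemma 2.1 with all three sequences equal to $\{p_n\}$. Let $z$ be any point of $\Omega$ with $\|u-z\|=d$. We show that $x_n\to z$, which also proves that $z$ is unique. Write
$$y_n=\alpha_nu+(1-\alpha_n)u_n,\qquad s_n=\|x_n-z\|^2,\qquad\gamma_n=\alpha_n(1-\beta_n).$$

*Step 1. For every $n$,*
$$s_{n+1}\le(1-\gamma_n)s_n+(1-\beta_n)(\alpha_nd^2-D_n), \tag{3.2}$$
*where*
$$D_n=\alpha_n(1-\alpha_n)\|u-u_n\|^2+(1-\alpha_n)\|x_n-u_n\|^2+\beta_n\|x_n-Sy_n\|^2 .$$

Since $F(u_n,z)\le-F(z,u_n)\le0$, taking $v=z$ in (3.1) gives $\langle z-u_n,u_n-x_n\rangle\ge0$, that is,
$$\|u_n-z\|^2\le s_n-\|x_n-u_n\|^2 .$$
By (1.1) with $Sz=z$, and by (2.1),
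$$\|Sy_n-z\|^2\le\|y_n-z\|^2=\alpha_nd^2+(1-\alpha_n)\|u_n-z\|^2-\alpha_n(1-\alpha_n)\|u-u_n\|^2 .$$
By (2.1) again,
$$s_{n+1}=\beta_ns_n+(1-\beta_n)\big(\|Sy_n-z\|^2-\beta_n\|x_n-Sy_n\|^2\big).$$
Substituting the first of these three relations into the second, and the result into the third, gives (3.2).

*Step 2. For each $\varepsilon>0$ there is $N$ such that*
$$D_n\ge\alpha_n(d^2-\varepsilon)\qquad\forall n\ge N. \tag{3.3}$$

Otherwise $0\le D_n<\alpha_n(d^2-\varepsilon)$ along a subsequence, to which we restrict $n$ in this step. Then $\alpha_n>0$, and the first term of $D_n$ gives
$$(1-\alpha_n)\|u-u_n\|^2<d^2-\varepsilon .$$
So $\{u_n\}$ is bounded, and $y_n-u_n=\alpha_n(u-u_n)\to0$. Since $D_n\to0$ and $\beta_n\ge a$, the other two terms give $x_n-u_n\to0$ and $x_n-Sy_n\to0$. Pass to a further subsequence with $u_n\rightharpoonup w$. Then $w\in\Omega$ by Lemma 2.1, and therefore
$$d^2\le\|u-w\|^2\le\liminf\|u-u_n\|^2\le d^2-\varepsilon,$$
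a contradiction.

*Step 3. $x_n\to z$.*

Fix $\varepsilon>0$. By (3.2) and (3.3), $s_{n+1}-\varepsilon\le(1-\gamma_n)(s_n-\varepsilon)$ for $n\ge N$. Hence
$$s_{n+1}\le\varepsilon+s_N\prod_{k=N}^n(1-\gamma_k).$$
The product tends to $0$ because $\sum\gamma_k\ge(1-b)\sum\alpha_k=\infty$. Thus $\limsup s_n\le\varepsilon$ for every $\varepsilon>0$. $\square$

We also recover [9, Corollary 3.2].

**Corollary 3.2.** *Theorem 3.1 holds, with its other hypotheses unchanged, when $S:C\to C$ is firmly nonexpansive, that is, when $\|Sx-Sy\|^2\le\langle x-y,Sx-Sy\rangle$ for all $x,y\in C$.*

*Proof.* Such a mapping is nonspreading [2], since
$$\|Sx-y\|^2+\|x-Sy\|^2=\|x-Sx\|^2+\|y-Sy\|^2+2\langle x-y,Sx-Sy\rangle\ge2\|Sx-Sy\|^2.\qquad\square$$

*Remark 3.3.* Several ingredients of the proof have precedents.

- Keeping the residuals inside the perturbation term of a recursion, so as to avoid Maingé's two cases, is a device that we recall from the literature on split feasibility problems. We do not know its first source and do not claim it.
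- Comparing a distance from $u$ with $d$ through weak lower semicontinuity is familiar from hybrid projection methods [20].
- Step 3 is the elementary computation behind Xu's lemma [13].

What we have not seen elsewhere is the use of the first term of $D_n$ in place of the customary inner product $\langle u-z,y_n-z\rangle$. This one term supplies both the boundedness and the contradiction in Step 2. The proof therefore also dispenses with the boundedness induction, the convexity of $\Omega$, the variational characterization of $P_\Omega$, and the choice of a subsequence realizing an upper limit.

*Remark 3.4.* The proof above avoids two gaps in [9]. First, estimate (3.6) there uses $\|Sy_n-Sy_{n-1}\|\le\|y_n-y_{n-1}\|$, although nonspreading mappings are known not to be continuous in general. For instance, on $C=[0,3]$ let $Sx=0$ for $x\le2$ and $Sx=1$ for $x>2$. When $Sx\ne Sy$, the left side of (1.1) is $2$ and the right side exceeds $4$, so $S$ is nonspreading. Second, (3.28) and (3.35) there require the weak limit to lie in $\Omega$, but only its membership in $F(S)$ is verified.
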